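# APPROXIMATING THE LEAST CORE OF MIN-COST SPANNING TREE GAMES VIA DIRECTED STEINER TREES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the least core value of a minimum cost spanning tree game with $n$ players and positive total cost can be secured efficiently. For the classical, the per-capita and the proportional least core, we show that the value is either trivially zero or given by the minimum density of an arborescence in a digraph on the players. We compute a core allocation that attains this value up to a factor $O(n^\theta)$ in polynomial time, for every fixed $\theta>0$, and up to a polylogarithmic factor in quasi-polynomial time. Conversely, every minimum density directed Steiner tree problem is encoded, up to a constant factor, by a metric game. As a consequence, no deterministic polynomial algorithm achieves an effectively subpolynomial factor unless FPT = W[1].

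*Mathematics Subject Classification.* 90C27, 91A12, 68W25.

*Key words and phrases.* cooperative game, least core, spanning tree, directed Steiner tree, approximation.

## 1. INTRODUCTION

A stable division of the cost of a minimum spanning tree is easy to find (Bird [1976], Granot and Huberman [1981]). Recognizing one is hard (Faigle *et al.* [1997]), and so is computing the nucleolus (Faigle *et al.* [1998]). Faigle, Kern and Paulusma [2000] proved NP-hardness for a whole family of least core concepts by encoding a minimum cover problem in the least core value.

In this note, we ask which optimization problem that value encodes in an *arbitrary* game, and what fraction of it an efficient algorithm can guarantee to all coalitions. Although the network is undirected, the answer to the first question is a directed Steiner tree problem. This leads to upper and lower bounds for the second.

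An *MCST-game* is given by a set $N$ of $n\ge2$ players, a supply node $s$, and rational lengths $l\ge0$ on the complete graph on $V=N\cup\{s\}$. The cost $c(S)$ of $S\subseteq N$ is the length of a minimum spanning tree ("MST") on $S\cup\{s\}$. We write $x(S)=\sum_{v\in S}x_v$. For a *priority function* $f\ge0$, let $\epsilon_f$ be the optimal value of

$$\begin{array}{llll}(P_f)&\max&\epsilon\\ &s.t.&x(S)\le c(S)-\epsilon f(S)&(S\ne\emptyset,N)\\ &&x(N)=c(N).\end{array}$$

The optimal vectors $x$ form the *$f$-least core*. The vectors that are feasible for $\epsilon=0$ form the *core*, which is non-empty, so $\epsilon_f\ge0$. For $\beta\ge1$, a *$\beta$-approximate value* is a number in $[\epsilon_f/\beta,\epsilon_f]$. A *$\beta$-approximate allocation* is a vector $x$ that is feasible for $\epsilon=\epsilon_f/\beta$. Such a vector always lies in the core.

We call the following priority functions *standard*:

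- $f(S)=1$ (the classical least core, with value $\epsilon_1$);
- $f(S)=|S|$ (the per-capita least core, with value $\epsilon_{pc}$);
- $f(S)=c(S)$ (the proportional least core, with value $\epsilon_c$), where we assume $c(N)>0$.

We call $f$ *listed* if it is given by an explicit non-empty list of the coalitions $S\neq\emptyset,N$ with $f(S)>0$ and their rational priorities. An example is the priority for a set of important individuals, with which Faigle, Kern and Paulusma end their paper.

In the *minimum density problem*, we are given a digraph with non-negative rational arc costs, a root and a set of terminals. We seek an arborescence from the root that minimizes the cost per terminal reached. Our results are as follows.

- For standard $f$, there is an exact formula for $\epsilon_f$ in terms of minimum densities in a digraph on the players (Theorem 3.1).
- For standard or listed $f$, an $\alpha$-approximation for the minimum density problem yields an $O(\alpha\log^3n)$-approximate allocation (Theorem 4.2). This gives the factor $O(n^\theta)$ in polynomial time for every fixed $\theta>0$.
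- For standard $f$, this factor cannot be made effectively subpolynomial in deterministic polynomial time unless FPT = W[1]. This holds even for the value and even for metric lengths (Theorem 5.2).

We are not aware of an earlier approximation guarantee for these problems. The closest result is due to Zou *et al.* [2023], who relate $\epsilon_c$ to the largest total $x(N)$ that can be charged without overcharging a proper coalition. They approximate this total within a factor 2 when $x\ge0$ is required. The least core depends on the difference $x(N)-c(N)$, which their guarantee does not control. Dvořák *et al.* [2026] use undirected Steiner trees in parameterized algorithms for core membership. Schulz and Uhan [2013] approximate the least core of supermodular cost games by combining approximate separation with the ellipsoid method, and we follow that general scheme.

Our starting point is the result of Granot and Huberman [1984] that only coalitions whose complement is connected in an MST matter (see also Kuipers *et al.* [2000]). Section 2 restates it in terms of an exchange graph, and Section 3 derives the formula. Section 4 contains the algorithm, whose main part is an approximate membership test for the core. Section 5 gives the converse reduction and some open problems.

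## 2. EXCHANGE GRAPHS

Fix an MST $T$ on $V$, rooted at $s$. For $v\in N$, let $e_v$ be the edge from $v$ to its parent and put $b_v=l(e_v)$. The vector $b$ is Bird's core allocation. Let $D(v)$ consist of $v$ and its descendants, and let $D(A)=\bigcup_{v\in A}D(v)$. An *antichain* is a set of players none of which is a descendant of another.

For distinct $u,v\in N$, let $m(u,v)$ be the least length of an edge $ij$ such that the path from $i$ to $j$ in $T$ contains both $e_u$ and $e_v$. The *exchange graph* is the complete digraph on $N$ with arc costs

$$d(u,v)=m(u,v)-b_v .$$

Since $T$ is minimum, $d\ge0$.

A set $F$ has *top* $r$ if $r\in F\subseteq D(r)$. In that case, let $\kappa(F)$ be the least $d$-cost of an arborescence with root $r$ and node set $F$. Every node other than $r$ is entered once, so $\kappa(F)+b(F\setminus\{r\})$ is the length of an MST on $F$ with respect to $m$. In particular, $\kappa(F)$ is easy to compute.

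A *pair* $(r,A)$ consists of a player $r$ and a possibly empty antichain $A\subseteq D(r)\setminus\{r\}$. We put

$$\kappa(r,A)=\kappa(A\cup\{r\}),\qquad R(r,A)=D(r)\setminus D(A).$$

The sets $R(r,A)$ are exactly the non-empty subsets of $N$ that are connected in $T$. For $u\in F$, let $F_u$ be the set of highest elements of $(F\cap D(u))\setminus\{u\}$. Then $(u,F_u)$ is a pair.

We use the following consequence of Kruskal's algorithm.

(**MST**) Let $G$ and $G'$ be connected graphs on the same nodes. If the ends of each edge $e$ of $G$ are joined in $G'$ by a path with no edge longer than $e$, then an MST of $G'$ is no longer than an MST of $G$.

**Lemma 2.1.** *Let $S\subsetneq N$, and let $R_i=R(r_i,A_i)$, $i=1,\dots,k$, be the components that $N\setminus S$ induces in $T$. Then*

$$c(S)\ \ge\ b(S)+\sum_{i=1}^k\kappa(r_i,A_i),$$

*with equality if $k=1$.*

**Proof:** The edges of $T$ inside $S\cup\{s\}$ extend to an MST on $S\cup\{s\}$ (break ties in favour of $T$). Their total length is $b(S)-\sum_ib(A_i)$. Contract them in the complete graph on $S\cup\{s\}$ and call the result $G$.

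Define $G'$ on the same nodes as follows. If two nodes are attached in $T$ to the same set $R_i$, by the edges $e_u$ and $e_v$, join them by an edge of length $m(u,v)$. Then $G'$ consists of copies of the complete graphs on the sets $A_i\cup\{r_i\}$, glued at cut nodes. So an MST of $G'$ has length $\sum_i(\kappa(r_i,A_i)+b(A_i))$.

For an edge $e$ of $G$, follow the path in $T$ between its ends. Whenever it crosses a set $R_i$, entering by $e_u$ and leaving by $e_v$, we have $m(u,v)\le l(e)$. Hence (**MST**) gives the inequality. If $k=1$, the nodes of $G$ are $V\setminus D(r_1)$ and the sets $D(v)$, $v\in A_1$. The shortest edges between them are then exactly those of $G'$. $\diamond$

**Lemma 2.2.** *(a) If $F$ has a top, then $\kappa(F)=\sum_{u\in F}\kappa(u,F_u)$.*

*(b) If $(r,A)$ and $(r,A')$ are pairs with $A\cap A'=\emptyset$, then $\sum_{u\in A'}\kappa(u,A\cap D(u))\le\kappa(r,A)$.*

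**Proof:** (a) For distinct $u,v\in F$, let $u=u_0,\dots,u_p=v$ be the elements of $F$ whose edges lie on the path from $e_u$ to $e_v$ in $T$, in this order. Consecutive elements lie in a common set $\{w\}\cup F_w$, and $m(u_{i-1},u_i)\le m(u,v)$. By (**MST**), some MST on $F$ lies in the union of the complete graphs on these sets. They are glued at cut nodes, and the claim follows.

(b) Take an optimal arborescence for $(r,A)$ and let $u\in A'$. Suppose one of its arcs $(w,v)$ enters $v\in A\cap D(u)$ from outside $D(u)$. Then $e_u$ lies between $e_w$ and $e_v$, so $d(u,v)\le d(w,v)$. Replace each such arc by $(u,v)$. The arcs entering the nodes of $A\cap D(u)$ now form an arborescence with root $u$. Different $u\in A'$ use different arcs. $\diamond$

With a vector $x\in\mathbb R^N$ we associate

$$\eta=x(N)-c(N),\qquad z_v=x(D(v))-b(D(v))\quad(v\in N).$$

We call $\eta$ the *surplus* of $x$. The map $x\mapsto z$ is a bijection of $\mathbb R^N$. For $R=R(r,A)$ we have $x(R)-b(R)=z_r-z(A)$, so Lemma 2.1 gives

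(2.1) $\qquad c(N\setminus R)-x(N\setminus R)=\kappa(r,A)-\big(\eta+z(A)-z_r\big).$

If $\eta\ge0$, it also gives, for $S$ and $R_i$ as in the lemma,

(2.2) $\qquad c(S)-x(S)\ \ge\ \sum_{i=1}^k\big(c(N\setminus R_i)-x(N\setminus R_i)\big).$

Call a pair *violated* if $\eta+z(A)-z_r>\kappa(r,A)$, and let

$$Q=\{x\in\mathbb R^N\mid x(N)\ge c(N),\ x(S)\le c(S)\text{ for all }S\subsetneq N\}.$$

By (2.1) and (2.2), a vector with $\eta\ge0$ lies in $Q$ if and only if no pair is violated. The core is the face $\eta=0$ of $Q$.

## 3. THE LEAST CORE VALUE

If $s$ is not a leaf of $T$, then $N$ splits into two coalitions whose costs add up to $c(N)$. In that case $\epsilon_f=0$ for every standard $f$, and $b$ is optimal. Otherwise, let $g$ be the neighbor of $s$ in $T$ and define

$$\delta=\min\Big\{\frac{\kappa(F)}{|F|-1}\ \Big|\ g\in F\subseteq N,\ |F|\ge2\Big\}.$$

This is the minimum density in the exchange graph, with root $g$ and all other players as terminals.

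**Theorem 3.1.** *Suppose $s$ is a leaf of $T$. Then the largest surplus of a vector in $Q$ is $\delta$, and*

$$\epsilon_1=\min_{g\in F,\ |F|\ge2}\frac{\kappa(F)}{|F|},\qquad \epsilon_{pc}=\frac\delta n,\qquad \epsilon_c=\frac{\delta}{c(N)+\delta}\quad(\text{if }c(N)>0).$$

*In particular, $\delta/2\le\epsilon_1\le\delta$.*

**Proof:** Note that $z_g=\eta$. Let $g\in F$ and $|F|\ge2$. None of the sets $R(u,F_u)$, $u\in F$, equals $N$. By Lemma 2.2(a), the right-hand sides of (2.1) for the pairs $(u,F_u)$ add up to $\kappa(F)-(|F|-1)\eta$. Hence $\eta\le\delta$ on $Q$. Taking $\eta=0$, we also get $|F|\,\epsilon_1\le\kappa(F)$.

For the converse, we work upwards from the leaves, as is usual for games on trees (cf. Demange [2004]). For $t\ge0$, let

$$z^t_r=\max\{t|F|-\kappa(F)\mid F\text{ has top }r\}.$$

Given a pair $(r,A)$, let $F$ consist of $r$ and a maximizing set for each $v\in A$. By Lemma 2.2(a),

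(3.1) $\qquad t+z^t(A)-\kappa(r,A)=t|F|-\kappa(F)\le z^t_r.$

For $t=\delta$ we have $z^t_g=\delta$. So $z^\delta$ corresponds to a vector in $Q$ with surplus $\delta$.

Next let $t$ be the claimed value of $\epsilon_1$. Put $z_g=0$ and $z_v=z^t_v$ for $v\ne g$. If $r=g$ and $A\ne\emptyset$, the middle term of (3.1) is at most $0$. Thus (2.1) is at least $t$ for every pair except $(g,\emptyset)$. By (2.2), $c(S)-x(S)\ge t$ for all $S\ne\emptyset,N$.

Finally, let $\epsilon\ge0$ and $x(N)=c(N)$. Then $(x,\epsilon)$ is feasible for $f(S)=|S|$ if and only if $x+\epsilon\mathbf 1\in Q$, and this vector has surplus $n\epsilon$. For $f=c$, the singleton constraints and $c(N)>0$ force $\epsilon<1$. Feasibility then means $x/(1-\epsilon)\in Q$ (cf. Zou *et al.* [2023]), and this vector has surplus $\epsilon\, c(N)/(1-\epsilon)$. $\diamond$

**Remark 3.1** Consider the cover graphs of Faigle, Kern and Paulusma [2000], in their notation. A cover $C$ yields an arborescence on $\{g,St\}\cup C\cup W$ of cost $|C|+2q-1$. Its cost per node is $(|C|+2q-1)/(|C|+3q+2)$, which is their bound for $f\equiv1$.

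We need two known algorithms for digraphs with $\nu$ nodes.

(**A1**) For fixed $\theta>0$, a cheapest arborescence reaching a prescribed number of terminals can be approximated within $O(\nu^\theta)$ in polynomial time (Charikar *et al.* [1999]).

(**A2**) An arborescence reaching the most terminals within a given budget can be approximated within $O(\log\nu/\log\log\nu)$ in quasi-polynomial time (Ghuge and Nagarajan [2022], Theorem 1.1).

Trying all numbers of terminals, respectively budget zero and geometrically increasing budgets, gives the same bounds for the minimum density problem.

**Corollary 3.1.** *For standard $f$, an $O(n^\theta)$-approximate value can be computed in polynomial time for every fixed $\theta>0$, and an $O(\log n/\log\log n)$-approximate value in quasi-polynomial time.*

## 4. APPROXIMATE ALLOCATIONS

The proof of Theorem 3.1 does not give an algorithm for allocations. The numbers $z^t_r$ are differences of a prize and a cost, and errors in them can accumulate along the paths of $T$. We therefore construct an approximate membership test for $Q$.

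Throughout this section, we assume an *oracle* that finds an $\alpha$-approximate solution of the minimum density problem in digraphs with at most $3n^4$ nodes, for a given $\alpha\ge 1$. Put

$$h=1+\lfloor\log_2n\rfloor,\qquad\beta_0=1+\alpha h\,(1+\ln(2n^3)),$$

and let $\beta=O(\alpha\log^3n)$ be an integer with $\beta\ge2h\beta_0$. The supply need not be a leaf of $T$.

**Theorem 4.1.** *Given a rational $x$ with $x(N)\ge c(N)$, one can in oracle-polynomial time either find $S\subsetneq N$ with $x(S)>c(S)$, or conclude correctly that*

$$b+\tfrac1\beta(x-b)\in Q.$$

We first treat numbers of bounded range. A pair $(r,A)$ lies *in* $U$ if $A\cup\{r\}\subseteq U$.

**Lemma 4.1.** *Let $U\subseteq N$, and let $\eta\ge0$, $\tau>0$ and $z\in\mathbb R^U$ be rational, with $0\le z(A)\le2n^3\tau$ for all antichains $A\subseteq U$. In oracle-polynomial time, one can either find a violated pair in $U$ or conclude correctly that all pairs in $U$ satisfy*

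$$\eta+z(A)-z_r\le h\beta_0\big(\kappa(r,A)+\tau|A|\big).$$

**Proof:** We use a heavy path decomposition (cf. Sleator and Tarjan [1983]). The *rank* of $v$ is $1+\lfloor\log_2|D(v)|\rfloor\le h$. No node has two incomparable descendants of its own rank. So the nodes of each rank split into *chains*, and nodes in different chains of the same rank are incomparable.

For $r\in U$, let $L_r$ be the set of nodes in $U\cap D(r)$ of smaller rank than $r$. Consider the set $L=L_r$ and the sets $L=\{a\}\cup(L_r\setminus D(a))$, where $a\in U$ is a proper descendant of $r$ with the same rank as $r$. Then:

(**L1**) For every pair $(r,A)$ in $U$, one of these sets $L$ contains $A$.

(**L2**) A node of $L$ with a proper descendant in $L$ has smaller rank than $r$.

For each $r$ and each $L$, run the following procedure. It maintains a set $F$ with top $r$ and an antichain $A\subseteq F\cap L$. Initially $F=\{r\}$ and $A=\emptyset$.

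1. If one of the pairs $(u,F_u)$, $u\in F$, is violated, output it.
2. For $v\in L\setminus D(A)$, put $w_v=\max\{0,\lfloor(z_v-z(A\cap D(v)))/\tau\rfloor\}$. Put $w_v=0$ for all other $v$. If $w=0$, end this run.
3. Take the exchange graph on $U\cap D(r)$ with root $r$, and make the arcs from $r$ to $F$ free. For each chain $P$ and each integer $1\le i\le\max_{v\in P}w_v$, add a terminal with free arcs from all $v\in P$ with $w_v\ge i$. Call the oracle. Suppose its arborescence has cost $\gamma$, player set $B$ and $p$ terminals.
4. Since $p\le\sum_P\max_{v\in B\cap P}w_v$, one of the $h$ ranks contains an antichain $B'\subseteq B$ of nodes of positive weight with $w(B')\ge p/h$. Replace $F$ by $F\cup B$ and $A$ by $B'\cup(A\setminus D(B'))$. Return to Step 1.

The digraph in Step 3 has at most $n+2n^4$ nodes. One round increases $\kappa(F)$ by at most $\gamma$ and $z(A)$ by at least $\tau w(B')\ge\tau\max\{1,p/h\}$. So a run has at most $2n^3$ rounds. From now on, suppose that no run outputs a pair.

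*Claim (1):* After each execution of Step 1, $\ z(A)-\kappa(F)\le z_r-\eta$.

Add the inequalities $\eta+z(F_u)-z_u\le\kappa(u,F_u)$ for $u\in F\setminus D(A)$. The $z$-terms telescope to $z(A)-z_r$, and $\eta\ge0$ occurs at least once. By Lemma 2.2(a), the right-hand sides add up to at most $\kappa(F)$. This proves the claim.

Let $(r,A^*)$ be a pair in $U$, let $j$ be the rank of $r$, and put $K=\kappa(r,A^*)+\tau|A^*|$. We show by induction on $j$ that

(4.1) $\qquad\eta+z(A^*)-z_r\le j\beta_0K.$

For $A^*=\emptyset$, this is Claim (1) at the start of a run. So assume $A^*\ne\emptyset$, whence $K\ge\tau$. By (**L1**), there is a run for $r$ with $A^*\subseteq L$. Consider this run and put

$$Z=z(A^*)-(j-1)\beta_0K-K,\qquad\Lambda=\alpha hK.$$

*Claim (2):* In Step 2, $\ \tau w(A^*)\ge Z-z(A)$.

Let $A'$ be the set of $u\in A\setminus A^*$ with $A^*\cap D(u)\ne\emptyset$, and let $A''=A^*\setminus D(A)$. Then $A^*$ is partitioned into $A^*\cap A$, the set $A''$, and the sets $A^*\cap D(u)$ for $u\in A'$. Because $A^*$ is an antichain, the sets $A^*\cap A$, $A'$ and $A\cap D(v)$ for $v\in A''$ are disjoint subsets of $A$. As $z\ge0$,

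$$z(A^*)-z(A)\le\sum_{u\in A'}\big(z(A^*\cap D(u))-z_u\big)+\sum_{v\in A''}\big(z_v-z(A\cap D(v))\big).$$

By (**L2**), all $u\in A'$ have rank less than $j$. In particular, $A'=\emptyset$ if $j=1$. By induction and Lemma 2.2(b), the first sum is at most $(j-1)\beta_0K$. The second is at most $\tau w(A^*)+\tau|A^*|\le\tau w(A^*)+K$.

*Claim (3):* If $z(A)<Z$, the run continues. If the next round increases $z(A)$ by $\Delta$, it increases $\kappa(F)$ by at most $\Lambda\Delta/(Z-z(A))$.

By Claim (2), $w\ne0$. The nodes of $A^*$ lie in different chains, so $w(A^*)$ terminals can be reached at cost at most $K$. Hence

$$\frac\gamma p\le\frac{\alpha K}{w(A^*)}\le\frac{\alpha K\tau}{Z-z(A)}.$$

The claim now follows from $\tau p\le h\Delta$.

Consider the first moment at which $z(A)\ge Z-\Lambda$. The function $\pi(t)=\Lambda/\max\{\Lambda,Z-t\}$ is non-decreasing, so Claim (3) gives $\kappa(F)\le\int_0^{z(A)}\pi(t)\,dt$. If $Z>\Lambda$, we obtain

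$$z(A)-\kappa(F)\ \ge\ Z-\Lambda-\Lambda\ln\frac Z\Lambda\ \ge\ Z-\Lambda\big(1+\ln(2n^3)\big),$$

since $Z\le2n^3\tau$ and $\Lambda\ge\tau$. If $Z\le\Lambda$, the last bound holds at the start of the run. This bound equals $z(A^*)-j\beta_0K$, so Claim (1) yields (4.1). $\diamond$

**Proof of Theorem 4.1:** Compute $\eta$ and $z$ from $x$. We stop as soon as a violated pair is found, since (2.1) then gives the coalition $S$. First test all pairs $(v,\emptyset)$. Then do the following for each $r_0\in N$ and each arc cost $\lambda$ of the exchange graph.

Let $U$ be the set of nodes reachable from $r_0$ within $D(r_0)$ along arcs of cost at most $\lambda$. Then $\kappa(U)\le n\lambda$. Test the pairs $(u,U_u)$ for $u\in U$, and put $y_u=z_u-z(U_u)$. If none of them is violated, Lemma 2.2(a) gives

(4.2) $\qquad y(X)\ge\eta|X|-n\lambda\quad$ for all $X\subseteq U$.

For a pair $(r,A)$ in $U$, we have $z_r-z(A)=y(X)$ with $X=U\cap R(r,A)$. We show how to find a violated pair or establish

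(4.3) $\qquad\eta+z(A)-z_r\le h\beta_0(\kappa(r,A)+\lambda)\quad$ for all pairs in $U$.

Suppose $\eta\ge n\lambda$. If $X=\{r\}$, then $A=U_r$ and the pair has been tested. If $|X|\ge2$, then $y(X)\ge\eta$ by (4.2). So (4.3) holds.

Suppose $\eta<n\lambda$. Put $y'_u=\min\{y_u,2n\lambda\}$ and $z'_u=y'(U\cap D(u))$. If $X$ contains a node with $y'_u\ne y_u$, then (4.2), applied to the unchanged nodes of $X$, gives $y(X)\ge y'(X)\ge n\lambda>\eta$. Hence, for each pair in $U$, the numbers

$$\eta+z(A)-z_r\qquad\text{and}\qquad\eta+z'(A)-z'_r$$

are equal or both negative. For the pairs $(u,\emptyset)$, this shows $z'_u\ge\eta\ge0$. Moreover, $z'(A)\le2n^2\lambda$ for all antichains $A\subseteq U$. So Lemma 4.1 applies to $z'$ with $\tau=\lambda/n$. It yields a pair that is violated for $z$, or else (4.3).

Suppose no violated pair is ever found, and let $(r,A)$ be a pair with $A\ne\emptyset$. Take $r_0=r$, and let $\lambda$ be the largest arc cost in an optimal arborescence for $(r,A)$. Then the pair lies in $U$ and $\lambda\le\kappa(r,A)$. By (4.3),

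$$\eta+z(A)-z_r\le\beta\,\kappa(r,A).$$

The first test gives the same inequality for $A=\emptyset$. Passing from $x$ to $b+(x-b)/\beta$ divides $\eta$ and $z$ by $\beta$. So no pair is violated for the new vector. $\diamond$

**Theorem 4.2.** *For standard or listed $f$, a $4\beta$-approximate allocation can be computed in oracle-polynomial time.*

**Proof:** For listed $f$, let $t^*=\epsilon_f$, and let $Q(t)$ be the set of core vectors with $x(S)\le c(S)-tf(S)$ for all listed $S$. For standard $f$, we may assume that $s$ is a leaf of $T$. Let $t^*=\delta$, and let $Q(t)$ be the set of vectors in $Q$ with surplus $t$. In both cases, $Q(t)$ arises from $Q$ by adding explicit constraints, and it is non-empty for $0\le t\le t^*$. As the value of a linear program, $t^*$ is zero or lies in $[2^{-q},2^q]$, where $q$ is polynomial in the input size.

For each $t=2^i$ with $|i|\le q$, run the ellipsoid method that finds a point of $Q(t)$ or proves it empty (Grötschel *et al.* [1988], Theorem 6.4.1). Answer its separation queries by checking the explicit constraints and then applying Theorem 4.1. Interrupt it as soon as neither yields a violated inequality. Until then, all answers are correct, so the run takes polynomial time.

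If the run is interrupted at $x$, or returns a point $x\in Q(t)$, then

$$x'=b+(x-b)/\beta\ \in\ Q(t/\beta).$$

Here we use that $b$ is a core vector. One of these two events occurs whenever $t\le t^*$. If no run succeeds, then $t^*=0$ and we return $b$. Otherwise, the largest successful $t$ is at least $t^*/2$. For listed $f$, the vector $x'$ is then $2\beta$-approximate.

For standard $f$, we have found $x'\in Q$ with surplus $\eta\in[\delta/(2\beta),\delta]$. By Theorem 3.1, the vectors

$$x'-\frac\eta n\mathbf 1\qquad\text{and}\qquad\frac{c(N)}{c(N)+\eta}\,x'$$

are $2\beta$-approximate for $f(S)=|S|$ and $f(S)=c(S)$, respectively.

For $f\equiv1$, obtain $x''$ from $x'$ by subtracting $\eta$ from the payment of $g$. Then $x''$ is a core vector, and $c(S)-x''(S)\ge\eta$ whenever $g\in S\ne N$. If $g\notin S\ne\emptyset$, the component of $N\setminus S$ containing $g$ is $R(g,A)$ for some $A\ne\emptyset$. Lemma 2.1 then gives $c(S)-b(S)\ge\kappa(g,A)\ge\delta\ge\eta$. So $(b+x'')/2$ is feasible for $\epsilon=\eta/2\ge\epsilon_1/(4\beta)$. $\diamond$

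With (**A1**) and (**A2**) as oracles, we obtain the following.

**Corollary 4.1.** *For standard or listed $f$, an $O(n^\theta)$-approximate allocation can be computed in polynomial time for every fixed $\theta>0$, and an $O(\log^4n/\log\log n)$-approximate allocation in quasi-polynomial time.*

## 5. LOWER BOUNDS

Exchange graphs are special, since $d(u,v)-d(v,u)=b_u-b_v$. Nevertheless, they can simulate every acyclic digraph. In the next theorem, we exclude the easily recognized instances that are infeasible or have minimum density zero.

**Theorem 5.1.** *From an instance of the minimum density problem with optimum $0<\mu<\infty$, one can construct in polynomial time an MCST-game with metric lengths and an integer $M$ such that*

$$\mu/2\le M\delta\le2\mu.$$

*For standard $f$ and any $\rho\ge1$, a $\rho$-approximate value or allocation for this game yields a number in $[\mu/(8\rho),\mu]$.*

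**Proof:** Suppose the instance has $\nu$ nodes and $k$ terminals. Let $\mu_0$ be the distance from the root to a nearest terminal, so that $\mu_0/k\le\mu\le\mu_0$. Put $q=\nu^2+1$ and $M=kq$.

We build an acyclic digraph $H$. Take nodes $(v,i)$ for each node $v$ and $0\le i<\nu$. For each arc $(u,v)$ and $1\le i<\nu$, add an arc of the same cost from $(u,i-1)$ to $(v,i)$. Add a new root with a single arc, of cost $\mu_0/k$, to the copy of the old root in layer $0$. For each terminal, add $M$ sinks, each entered by free arcs from all copies of that terminal.

Consider a non-trivial arborescence from the new root. If it reaches sinks of exactly $p\ge1$ terminals, it costs at least $\mu p$ and has at most $Mp+q\le2Mp$ nodes. If it reaches no sink, it costs at least $\mu/k$ and has at most $q$ nodes. In both cases, its cost per node is at least $\mu/(2M)$. On the other hand, an optimal solution with $p$ terminals gives an arborescence with $Mp$ sinks and cost $\mu p+\mu_0/k\le2\mu p$.

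Number the nodes of $H$ as $0,\dots,n-1$ in topological order, starting with the new root. These nodes are the players. Let $C$ be the maximum of $n\mu_0$ and all arc costs. For $i<j$, let $a(i,j)$ be the cost of the arc $(i,j)$ in $H$, or $C$ if there is no such arc. Define

$$\begin{array}{lcll}l(s,0)&=&nC\\ l(0,j)&=&(n+j)C&(j\ge1)\\ l(s,j)&=&(n+j)C+a(0,j)&(j\ge1)\\ l(i,j)&=&(n+j)C+a(i,j)&(1\le i<j).\end{array}$$

All lengths lie in $[nC,2nC]$, so they are metric. The star with center $g=0$ is an MST, and $b_j=(n+j)C$. For $i<j$, we get $d(i,j)=a(i,j)$ and $d(j,i)\ge C$. An arborescence using an arc outside $H$ therefore costs at least $C/n\ge\mu$ per node. This proves $\mu/2\le M\delta\le2\mu$.

Let $j\ge1$ and $S=N\setminus\{j\}$. For every standard $f$, Theorem 3.1 gives

(5.1) $\qquad\delta/2\le\epsilon_ff(S)\le\delta.$

For $f=c$, we use here that $\delta\le C$ and $n\ge3$, so that $c(N)+\delta-c(S)=b_j+\delta\le2nC\le c(S)$.

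By (5.1), a $\rho$-approximate value yields a number $\zeta\in[\delta/(2\rho),\delta]$. Given a $\rho$-approximate allocation $x$, we take $\zeta=\min_{j\ge1}(x_j-b_j)$ instead. Since $x_j-b_j=c(S)-x(S)$, (5.1) gives $\zeta\ge\delta/(2\rho)$. Since no pair $(g,A)$ is violated, $\zeta|A|\le\kappa(g,A)$ for all $A\subseteq N\setminus\{g\}$, so $\zeta\le\delta$. In both cases, $M\zeta/2$ is the required number. $\diamond$

Theorem 5.1 produces only an estimate of $\mu$. To apply hardness results for finding trees, we turn estimates into solutions. The method is the recursive greedy algorithm of Charikar *et al.* [1999], with the estimates used to avoid unproductive calls.

**Lemma 5.1.** *Suppose a polynomial algorithm returns a number in $[\mu/\alpha,\mu]$ on all minimum density instances with at most $\nu^3$ nodes. Then, for instances with $\nu$ nodes, a solution within a factor $2^{O(\sqrt{\log\nu\,\log4\alpha})}$ of the optimum can be found in polynomial time.*

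**Proof:** A path to a nearest terminal achieves the factor $\nu$, so assume $\alpha\le\nu$. Let $j=\lceil\sqrt{\log\nu/\log4\alpha}\,\rceil$. Form $j+1$ layers of copies of the nodes, with the root in the first layer and the terminals in the last. Join consecutive layers by arcs whose costs are the shortest path distances. Solutions in this digraph project back without loss. By the height reduction lemma (Zelikovsky [1997], in the corrected form of Helvig *et al.* [2001]), the terminals of any original arborescence can be reached in it at $O(j\nu^{1/j})$ times the cost.

For a node $v$, a number $\sigma\ge0$ and a set $X$ of terminals, let $\mu(v,\sigma,X)$ be the minimum of $(\sigma+\text{cost})/p$ over all arborescences from $v$ that reach $p\ge1$ terminals of $X$. Adding a new root with one arc of cost $\sigma$ shows that we can estimate this number.

Suppose $v$ is followed by $i$ layers and we are given $t\ge\mu(v,\sigma,X)$. We construct a solution of ratio at most $(4\alpha)^it$. For $i=0$, take $v$ itself. For $i\ge1$, start with $X'=X$. As long as some successor $u$ of $v$ has an estimate of $\mu(u,\text{cost}(v,u),X')$ that is at most $2t$, recurse on $u$ with the bound $2\alpha t$. Add the result to the solution and remove its terminals from $X'$.

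Let an optimal arborescence reach $p^*$ terminals of $X$. While at least half of them remain in $X'$, one of its branches at $v$ has ratio at most $2t$, and the loop continues. So we collect $p\ge p^*/2$ terminals, and

$$\sigma+\text{cost}\le2tp+(4\alpha)^{i-1}2\alpha tp\le(4\alpha)^itp.$$

Calls in the same layer collect disjoint non-empty sets of terminals, so there are at most $\nu$ of them. Starting at the root with $\sigma=0$ and $t$ equal to $\alpha$ times the estimate, we obtain the factor $O(j\nu^{1/j})(4\alpha)^{j+1}$, as required. If $\alpha$ is unknown, try all powers of two up to $2\nu$. Abandon a trial when a call collects no terminal, and keep the best result. $\diamond$

The *directed Steiner tree problem* asks for a cheapest arborescence that reaches all terminals. A non-decreasing factor $\rho$ is *effectively subpolynomial* if there is a computable function $n_0$ with $\rho(n)\le n^{1/i}$ for all integers $i\ge1$ and $n\ge n_0(i)$. The *Satisfiability Hypothesis* states that, for no $\theta>0$, 3-SAT with $q$ clauses can be solved in deterministic time $2^{O(q^{1-\theta})}$. We use two results on deterministic polynomial algorithms for the directed Steiner tree problem with $\nu$ nodes.

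(**H1**) An effectively subpolynomial factor implies FPT = W[1] (Hajiaghayi and Yun [2026], Theorem 1.3).

(**H2**) Under the Satisfiability Hypothesis, the factor $2^{(\log\nu)^{1-\theta}}$ is impossible for every fixed $0<\theta<1$ (Hajiaghayi and Yun [2026]; Belgi and Nutov [2026], Theorem 2).

**Theorem 5.2.** *Let $f$ be standard. Suppose a deterministic polynomial algorithm computes a $\rho(n)$-approximate value, or a $\rho(n)$-approximate allocation, for all MCST-games with metric lengths.*

*(a) If $\rho$ is effectively subpolynomial, then FPT = W[1].*

*(b) If $\rho(n)=2^{(\log n)^{1-\theta}}$ for some $0<\theta<1$, then the Satisfiability Hypothesis fails.*

**Proof:** By Theorem 5.1, Lemma 5.1 applies with $\alpha=8\rho(\nu^{O(1)})$. Repeatedly buy an arborescence of approximately minimum density for the terminals not yet reached. By the usual greedy analysis, this solves the directed Steiner tree problem within a factor

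$$(1+\ln\nu)\,2^{O(\sqrt{\log\nu\,\log4\alpha})}.$$

In case (a), this factor is effectively subpolynomial. In case (b), it is at most $2^{(\log\nu)^{1-\theta/3}}$ for large $\nu$. Now apply (**H1**) and (**H2**). $\diamond$

Some questions remain open. The value loses only a constant factor against the minimum density problem, whereas our allocations lose $O(\log^3n)$. We do not know whether this gap is necessary. For the priority function of a set of important individuals, Corollary 4.1 gives an approximation, but Theorem 5.2 gives no lower bound. Finally, our algorithm does not cover $f(S)=1/|S|$ or $f(S)=e^{-|S|}$. For these functions, (2.2) no longer reduces $(P_f)$ to the coalitions with connected complement.
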